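# Disconnected Sampling Regions in Finite-Horizon Normal Bayesian Bandits

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Independent normal sources with unit variance and normal priors are sampled so as to maximize the expected sum of $n$ observations. For two sources, Fahrenholtz (1982) proved that the values of a source's prior mean at which it is an optimal first choice form a half-line. We show that this remains true when sources with known means are added, but can fail once three means are unknown. There is an $n_0$ such that, for all $n\ge n_0$ and all $k\ge3$, some problem with $k$ sources splits this set into at least $k-1$ components. For each $k\ge3$ and every sufficiently long horizon, such a splitting also arises with positive probability under optimal play from independent standard normal priors. Finally, we answer a question left open by Fahrenholtz: for two sources and every $n\ge3$, there are priors for which making a source better known changes it from nonoptimal to optimal.

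## TABLE OF CONTENTS

1. Introduction and Literature Review
2. At Most Two Unknown Sources
3. Three or More Unknown Sources
4. Bibliography

## 1. INTRODUCTION AND LITERATURE REVIEW

A gambler with a fixed number of coins has worked out which of several slot machines to play first. The owner then adds a fixed bonus to every payoff of that machine. One expects the choice to stand. This paper finds how many unknown machines it takes for that expectation to be wrong when

i) there are $k\ge2$ sources, and source $i$ gives independent $N(\theta_i,1)$ observations;

ii) the $\theta_i$ have independent $N(\mu_i,1/I_i)$ priors, where $0<I_i\le\infty$; and

iii) the expected sum of $n$ observations is to be maximized, with $n$ known.

We call $I_i$ the *information* on source $i$, and call the source *known* if $I_i=\infty$. The *sampling region* of a source X is the set of values of $\mu_X$ at which X is an optimal first choice, all other parameters being fixed.

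The problem with one known and one unknown source goes back to Bradt, Johnson and Karlin (1956). Feldman (1962) and Berry (1972) treat two unknown Bernoulli sources by interchanging the first two observations. Fahrenholtz (1982) applies this device to the normal model. He studies the source differential $\Delta^n(\delta,I_1,I_2)$, the advantage of starting with X rather than Y when $\mu_X-\mu_Y=\delta$. (He minimizes the sum; reversing the signs of the observations gives our convention.)

His Theorem 2.6.7 and Corollary 2.6.8 show that $\Delta^n$ increases in $\delta$, so that the sampling region is a half-line. His Theorem 2.5.2 shows that $\Delta^2$ decreases in $I_1$, and he leaves the case $n\ge3$ open.

Yu (2011) proves monotonicity in the mean for two exponential family sources. He also shows that the *value* of the problem increases in each prior mean and decreases in each information, and notes that the results on the value extend to more sources. Similarly, Samaranayake (1992) obtains monotonicity of the value for $k$ Bernoulli sources, and stay-with-a-winner rules for $k=2$. Monotonicity of the value does not determine which source is sampled.

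With an infinite horizon and geometric discounting, the optimal choice is monotone in both parameters for every $k$. The index of Gittins (1979) is then the prior mean plus a term that decreases in the information (Gittins and Wang, 1992; Yao, 2006). The index theorem fails for finite horizons (Berry and Fristedt, 1985), and Lattimore (2016) gives a normal example. That example has two sources, so its sampling regions are still half-lines. We know of no earlier example of a disconnected sampling region for independent normal sources.

Chapter 2 proves that sampling regions are half-lines whenever at most two sources are unknown (Theorem 2.4.2). It then answers Fahrenholtz's question in the negative for every $n\ge3$, using a sufficiently diffuse prior on Y. Even the sign of $\Delta^n$ can change from negative to positive as $I_1$ increases (Theorem 2.5.1).

Chapter 3 contains the main results. For all $n$ above an absolute constant and all $k\ge3$, a sampling region can have at least $k-1$ components (Theorem 3.6.3). Thus the number of components is unbounded even at one fixed horizon. When $k\ge3$ and the horizon is large enough in terms of $k$, the same behavior occurs during optimal play from independent $N(0,1)$ priors (Theorem 3.7.1). The optimal strategy then stays with a source after one observation, but would leave it after a better one.

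The horizons needed by our proofs are very large, and we have not tried to reduce them. We do not claim that $k-1$ is the largest possible number of components, or that ignoring the effect is costly.

## 2. AT MOST TWO UNKNOWN SOURCES

### 2.1. Background

Sections 2.2 and 2.3 collect facts that hold for any number of sources and are used in both chapters. Section 2.4 treats monotonicity in the mean, and section 2.5 treats monotonicity in the information.

Throughout, $Z$ is a standard normal variable independent of any others present, and $\phi$ is its density. We write $x^+=\max(x,0)$ and $x^-=\max(-x,0)$.

### 2.2. Posterior Means and Value Functions

The posterior mean of source $i$ after $t$ observations on it is

$$m_{i,t}=\mu_i+\sum_{u=1}^t\sigma(I_i+u-1)Z_{i,u},\qquad \sigma(I)=(I(I+1))^{-1/2}.\tag{2.2.1}$$

The *innovations* $Z_{i,u}$ are independent standard normal variables, and their coefficients are the *step sizes*. A strategy selects the next source from the innovations seen so far. If it samples source $i$ a total of $N_i$ times, its expected sum is

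$$\sum_i E\sum_{0\le t<N_i}m_{i,t}.\tag{2.2.2}$$

This expression defines a bandit problem for arbitrary deterministic step sizes. In that generality we call a source a *walk*.

The event $\{N_i>t\}$ is determined by $Z_{i,1},\dots,Z_{i,t}$ and the innovations of the other sources. Hence, *conditionally on the other sources, $N_i$ is a stopping time for source $i$*. In particular,

$$E\sum_{t<N_i}m_{i,t}=E[N_im_{i,N_i}]=E[N_im_{i,n}].\tag{2.2.3}$$

Let $Q_i^n$ be the largest expected sum among strategies starting with source $i$, and let $V^n=\max_iQ_i^n$. Source $i$ is *optimal* if $Q_i^n=V^n$. By backward induction these maxima are attained, and an optimal strategy almost surely samples an optimal source at each stage.

By 2.2.2, $Q_i^n$ is convex, nondecreasing and $n$-Lipschitz in each prior mean. Adding $a$ to all the means adds $na$ to it. Also $V^n\ge n\max_j\mu_j$ and $Q_i^n\le\mu_i+(n-1)E\max_j\theta_j$, so that

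$$V^n-Q_i^n\ge\max_j\mu_j-\mu_i-n\sum_jI_j^{-1/2}.\tag{2.2.4}$$

**Definition 2.2.1:** Source X has *$p$ windows* if there are numbers
$$x_1<x_1'<x_2<\dots<x_{p-1}'<x_p$$
such that X is the only optimal source when $\mu_X$ is one of the $x_j$, and is not optimal when $\mu_X$ is one of the $x_j'$.

The sampling region then has at least $p$ components, however ties are resolved. By continuity, the property survives small changes in these numbers and in the other means.

### 2.3. Break-even Values

Consider a single source with prior mean $y$ and information $I$, and write $m_t=y+S_t$. Put $f_0=0$ and

$$f_r(y,I)=\sup_{1\le\tau\le r}E\sum_{t<\tau}m_t=y+Ef_{r-1}^+(y+\sigma(I)Z,I+1),\tag{2.3.1}$$

where $\tau$ ranges over stopping times. For $r\ge1$, this function is nondecreasing in $r$, and is convex in $y$ with slopes in $[1,r]$. Convexity and induction in 2.3.1 show that it is nonincreasing in $I$. Its unique zero is $y=-b_r(I)$, where

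$$b_r(I)=\sup_{1\le\tau\le r}\frac{E[\tau S_\tau]}{E\tau}.\tag{2.3.2}$$

An optimal stopping time is

$$\tau=\text{the first }t\in\{1,\dots,r-1\}\text{ with }m_t\le-b_{r-t}(I+t),\text{ or }r\text{ if there is none}.\tag{2.3.3}$$

For an unknown source, $f_r$ is smooth in $y$, and its derivative is $E\tau$.

The *unit walk* has all step sizes equal to one. For it we write $w_r$ and $\beta_r$ in place of $f_r$ and $b_r$. The preceding statements apply to it with the argument $I$ omitted.

**Lemma 2.3.1:** Consider an unknown source or the unit walk, and let $\sigma$ be its first step size. Then

i) $(1-t/r)ES_t^+\le b_r\le\sigma\sqrt r$ for $1\le t\le r$;

ii) $b_r-b_{r-1}\ge\sigma/(6r^2)$ for $r\ge3$;

iii) for $r\ge2$, $y\le-b_r$ and $L>0$,
$$\sqrt{2/\pi}\;\frac{f_r(y)-y}{\sigma}\le f_r'(y)-1\le L\,\frac{f_r(y)-y}{\sigma}+rE[Z^2;Z>L].$$

**Proof of i:** For the lower bound, use $\tau=r$ if $S_t>0$ and $\tau=t$ otherwise. For the upper bound, no step size exceeds $\sigma$, so $ES_\tau^2\le\sigma^2E\tau$. Since $E\tau^2\le rE\tau$, the Cauchy–Schwarz inequality in 2.3.2 gives the result.

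**Proof of ii:** Let $\tau$ be optimal for $f_{r-1}$ at $y=-b_{r-1}$. Then $E[\tau m_\tau]=0$, and
$$(r-1)Em_\tau^+\ge E[\tau m_\tau^+]=E[\tau m_\tau^-]\ge-Em_\tau=b_{r-1}.$$
Taking one more observation when $m_\tau>0$ shows that
$$r(b_r-b_{r-1})\ge f_r(-b_{r-1})\ge Em_\tau^+\ge b_{r-1}/r.$$
By i, $b_{r-1}\ge b_2\ge\sigma/(2\sqrt{2\pi})>\sigma/6$.

**Proof of iii:** Let $\psi(z)=f_{r-1}^+(y+\sigma z,I+1)$. This function is nondecreasing. Since $f_{r-1}(y,I+1)\le f_r(y,I)\le0$, it satisfies $0\le\psi(z)\le r\sigma z^+$. Equation 2.3.1 and differentiation of the normal density give
$$E\psi(Z)=f_r(y)-y,\qquad f_r'(y)-1=E[Z\psi(Z)]/\sigma.$$
Given $Z>0$, the variables $Z$ and $\psi(Z)$ have nonnegative covariance, and $Z$ has mean $\sqrt{2/\pi}$. This proves the lower bound. Splitting the expectation at $Z=L$ proves the upper bound. Q.E.D.

### 2.4. Monotonicity in the Mean

We first record when a known source should be sampled.

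**Lemma 2.4.1:** Suppose that some source is known and has mean $\lambda$. The following are equivalent:

i) that source is optimal;

ii) $V^n=n\lambda$;

iii) $f_n(\mu_i-\lambda,I_i)\le0$ for every $i$.

**Proof:** The case $n=1$ is immediate. For $n\ge2$, follow an optimal strategy for $n-1$ stages. By 2.2.3, $V^{n-1}\le(n-1)E\max_im_{i,N_i}$. Sampling the source of largest posterior mean once more gives $V^n\ge nV^{n-1}/(n-1)$.

Under i we have $V^n=\lambda+V^{n-1}$, so $V^n\le n\lambda$. Constant use of the known source earns $n\lambda$. Thus i and ii are equivalent.

Now subtract $\lambda$ from all the means. Sampling one source up to a stopping time and the known source afterward gives the left inequality in
$$\max_if_n^+(\mu_i-\lambda,I_i)\le V^n-n\lambda\le\sum_if_n^+(\mu_i-\lambda,I_i).$$
The right inequality follows by conditioning each term of 2.2.2 on the other sources. Hence ii and iii are equivalent. Q.E.D.

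The next proof uses the interchange recursion of Feldman, Berry and Fahrenholtz, with one further step for the known sources.

**Theorem 2.4.2:** If at most two sources are unknown, then for every $n$ the sampling region of every source is a half-line $[\mu^*,\infty)$.

**Proof:** The sampling region of X is closed. By 2.2.4 it is nonempty and bounded below. It remains to show that X stays optimal when $\mu_X$ is raised. If X is known, this follows from part iii of Lemma 2.4.1.

Let X be unknown. Choose a second source Y so that all the remaining sources are known, and let $\lambda$ be the largest of their means. If none remain, omit the terms containing $\lambda$ below. Lemma 2.4.1 gives $V^n=\max(Q_X^n,Q_Y^n,n\lambda)$.

Put $\Gamma_i^n=V^n-Q_i^n$ and $\Delta^n=Q_X^n-Q_Y^n$. We show by induction that $\Gamma_X^n$ is nonincreasing and $\Gamma_Y^n$ is nondecreasing in $\mu_X$.

We have $\Delta^1=\mu_X-\mu_Y$. Sampling X and then Y is equivalent to sampling Y and then X, so for $n\ge2$,
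$$\Delta^n=E_X\Gamma_Y^{n-1}-E_Y\Gamma_X^{n-1}.$$
Here $E_i$ averages over one observation on source $i$. By the induction hypothesis and 2.2.1, $\Delta^n$ is nondecreasing in $\mu_X$. Therefore
$$\Gamma_X^n=\max(0,-\Delta^n,n\lambda-Q_X^n)$$
is nonincreasing.

The set of $\mu_X$ where $V^n=n\lambda$ is empty or is a left half-line. On this set, conditioning as in Lemma 2.4.1 gives $Q_Y^n=n\lambda+f_n(\mu_Y-\lambda,I_Y)$, so $\Gamma_Y^n$ is constant. Off this set, $\Gamma_Y^n=\max(0,\Delta^n)$ is nondecreasing. Continuity completes the induction.

The theorem follows because the sampling region is $\{\Gamma_X^n=0\}$. Q.E.D.

### 2.5. Failure of Monotonicity in the Information

Now let X and Y be the only sources, with informations $I_1$ and $I_2$. Write $\Delta^n(\delta,I_1,I_2)=Q_X^n-Q_Y^n$, where $\delta=\mu_X-\mu_Y$.

Suppose that Y is very diffuse and barely worth trying. A strategy that starts with X will almost never try Y, so it has almost no use for what it learns about X. A strategy that starts with Y can use that knowledge. Uncertainty about X then favors starting with Y.

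**Theorem 2.5.1:** Let $n\ge3$ and $0<I_1<\infty$. For every sufficiently small $I_2>0$, there is a $\delta$ such that
$$\Delta^n(\delta,I_1,I_2)<0<\Delta^n(\delta,I_1',I_2)$$
for all sufficiently large $I_1'$.

**Proof:** Take $\mu_X=0$ and $\mu_Y=-b$, where $b=b_n(I_2)$. Let $I_2\to0$, so that $\sigma=\sigma(I_2)\to\infty$. By 2.2.3 and $N_X=n-N_Y$, the expected sum of any strategy is

$$E\sum_{t<N_Y}(m_{Y,t}-m_{X,n}).\tag{2.5.1}$$

If X is sampled first, then $N_Y\le n-1$. Conditioning on X and using Lemma 2.3.1 ii, we obtain
$$Q_X^n\le Ef_{n-1}^+(-b-m_{X,n},I_2)\le nE\left(|m_{X,n}|-\frac{\sigma}{6n^2}\right)^+=o(1/\sigma).$$

The strategy that samples Y up to the time 2.3.3 and X afterward earns $f_n(-b,I_2)=0$. Let $\mathcal E$ be the event $-\sqrt n-1\le m_{Y,1}\le-\sqrt n$. On $\mathcal E$ this strategy leaves Y after one observation, since $b_{n-1}(I_2+1)<\sqrt n$ by Lemma 2.3.1 i. Modify it on $\mathcal E$ by choosing the larger posterior mean at the last stage. This gives
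$$Q_Y^n\ge\Pr(\mathcal E)\,E(-\sqrt n-1-m_{X,n-2})^+.$$

The last factor does not depend on $I_2$, and is positive because $n\ge3$. Since $m_{Y,1}$ is $N(-b,\sigma^2)$ and $0\le b\le\sigma\sqrt n$, the product $\sigma\Pr(\mathcal E)$ is bounded away from zero. Thus $\Delta^n(b,I_1,I_2)<0$ for small $I_2$.

Fix such an $I_2$. By continuity, $\Delta^n(\delta,I_1,I_2)<0$ for some $\delta>b$. Take $\mu_Y=-\delta$ and replace $I_1$ by $I_1'$. Constant use of X gives $Q_X^n\ge0$, while 2.5.1 gives
$$Q_Y^n\le Ef_n(-\delta-m_{X,n},I_2)\le f_n(-\delta,I_2)+n/\sqrt{I_1'}.$$
The right side is negative for large $I_1'$. Q.E.D.

## 3. THREE OR MORE UNKNOWN SOURCES

### 3.1. Background

The examples use a well-known source W, a still better known source X, and much less well-known sources $Y_1,\dots,Y_{k-2}$. Source W is almost worth trying against X, and a poor observation on X would make it worth trying. Even a short delay destroys much of the value of this opportunity.

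Each $Y_j$ is just worth trying, but trying it causes such a delay. Raising $\mu_X$ therefore has two effects. It lowers the value of trying $Y_j$, and it lowers the cost of the delay. We show that the second effect can be the larger.

The resulting picture resembles that of Décamps, Mariotti and Villeneuve (2006), where a region of waiting separates the regions of investment in two mutually exclusive projects. Here the sources are not mutually exclusive, and they compete only for the remaining time.

Sections 3.2 and 3.3 study the limiting problem for W and X. Section 3.4 studies the $Y_j$, and section 3.5 combines the two parts. The examples are constructed in sections 3.6 and 3.7.

### 3.2. The Unit Walk

Two classical results will be used. By the theorem of Sparre Andersen (Feller, 1971, section XII.7), the unit walk satisfies
$$\Pr(S_1>0,\dots,S_t>0)=\binom{2t}{t}4^{-t}\le(\pi t)^{-1/2}.$$
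Also, square-integrable nondecreasing functions of the same independent random variables have nonnegative covariance (Esary, Proschan and Walkup, 1967).

**Lemma 3.2.1:** For $r\ge2$,

i) $\sqrt r/9\le\beta_r\le\sqrt r$ and $\beta_r-\beta_{r-1}\le2/\sqrt r$;

ii) $w_r'(y)\le8\sqrt r$ for $y\le-\beta_r+1$;

iii) $w_r'(y)\ge\sqrt r/20$ for $y\ge-\beta_r-1/200$.

**Proof of i:** The first assertion is Lemma 2.3.1 i with $t=\lfloor r/2\rfloor\ge r/3$ and $ES_t^+=\sqrt{t/(2\pi)}$.

For the second, let $\tau$ be optimal for $w_r$ at $-\beta_r$, and let $\tau'=\min(\tau,r-1)$. Then
$$-E\sum_{t<\tau'}m_t=E[m_\tau;\tau=r]\le E[S_\tau;\tau=r]\le\sqrt{E\tau\,\Pr(\tau=r)}\le\frac{E\tau}{\sqrt r}\le\frac{2E\tau'}{\sqrt r}.$$
Hence $\tau'$ has nonnegative return from the starting point $-\beta_r+2/\sqrt r$.

**Proof of ii:** By 2.3.3 and $\beta_{r-u}\le\beta_r$, the event $\tau>t$ requires $S_u>-1$ for all $u\le t$. Placing a step larger than one before such a path produces a positive path of length $t+1$. Therefore
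$$w_r'(y)=\sum_{t<r}\Pr(\tau>t)\le\frac1{\Pr(Z>1)}\sum_{t=1}^r(\pi t)^{-1/2}\le8\sqrt r.$$

**Proof of iii:** At $y=-\beta_r-1/200$, parts i and ii give $w_r(y)-y\ge(1/9-1/25)\sqrt r$. Lemma 2.3.1 iii then gives $w_r'(y)\ge\sqrt r/20$. Convexity extends the bound to larger $y$. Q.E.D.

The next lemma says that an extra stage is worth at least a shift of order $r^{-1/2}$ in the mean, whatever the starting point.

**Lemma 3.2.2:** There is an absolute constant $c\in(0,1/200]$ such that
$$w_{r-1}^+(y)\le w_r^+(y-c/\sqrt r)\quad\text{for all }y\text{ and all }r\ge1.$$

**Proof:** We may assume that $p=r-1\ge1$ and $y\ge-\beta_p$, since otherwise the left side is zero. Let $\tau$ be the time 2.3.3 for $w_p(y)$. Put $B=Em_\tau^+$ and $t=\lceil p/2\rceil$.

On $\{\tau<t\}$ we have $p-\tau\ge\max(2,p/2)$, so $m_\tau\le-\sqrt{p/2}/9$. Since $E[\tau m_\tau]\ge0$, we also have $E[\tau m_\tau^-]\le pB$. Thus
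$$E[\tau;\tau<t]\le9\sqrt{2p}\,B.$$

The indicator of $\{\tau\ge t\}$ and the variable $m_t^+$ are nondecreasing functions of the innovations. Optional sampling for the submartingale $m^+$, followed by the covariance inequality, gives
$$B\ge E[m_t^+;\tau\ge t]\ge\Pr(\tau\ge t)Em_t^+.$$
Since $y\ge-\sqrt p\ge-\sqrt{2t}$, we have $Em_t^+\ge\kappa\sqrt{p/2}$, where $\kappa=E(Z-\sqrt2)^+$. Combining these estimates,
$$E\tau\le E[\tau;\tau<t]+p\Pr(\tau\ge t)\le C\sqrt p\,B,\qquad C=\sqrt2\,(9+1/\kappa).$$

Let $\tau'=\tau+1$ if $m_\tau>0$, and $\tau'=\tau$ otherwise. Use this same function of the innovations from the starting point $y-c/\sqrt r$. Its return is
$$w_p(y)+B-cE\tau'/\sqrt r\ge w_p(y)+(1-2cC)B.$$
Take $c=\min(1/200,1/(2C))$. Q.E.D.

### 3.3. Two Walks with Unequal Steps

Let W be the unit walk started at $y$. Let X be a walk started at zero with all step sizes equal to $s$. With $r$ stages remaining, denote the best return starting with X by $P_r(y)$, the best return starting with W by $R_r(y)$, and the value by $U_r(y)$. By translation, $U_0=0$ and

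$$P_r(y)=EU_{r-1}(y+sZ),\quad R_r(y)=y+EU_{r-1}(y+Z),\quad U_r=\max(P_r,R_r).\tag{3.3.1}$$

The function $U_r$ is convex with slopes in $[0,r]$, and $U_r\ge w_r^+$. Induction shows that the *cost of delay* $D_r=U_r-U_{r-1}$ is nonnegative.

Fix $n\ge4$ and $0<\eta\le1/20$, and set

$$g=\frac c{\sqrt n},\qquad s=\eta g,\qquad \ell=\frac{s^2}{2g}=\frac{\eta^2g}2,\qquad y^*=-\beta_n-3g.\tag{3.3.2}$$

Then $\ell\le g/800$ and $1/\ell\ge\sqrt n$. Lemma 3.2.2 implies

$$\beta_r-\beta_{r-1}\ge g\quad\text{for }2\le r\le n.\tag{3.3.3}$$

We control the movement of X with the stationary waiting time of Lindley (1952). Let $M=\sup_{t\ge0}(sS_t-gt)$ for an independent unit walk $S$ started at zero. Separating the first step shows that $M$ and $(M+sZ-g)^+$ have the same law. Since $\exp((sS_t-gt)/\ell)$ is a martingale, $\Pr(M>x)\le e^{-x/\ell}$ for $x\ge0$.

**Lemma 3.3.1:** For $1\le r\le n$,
$$R_r(y)\le Ew_r(y+M),\qquad U_r(y)\le Ew_r^+(y+M).$$
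For $2\le r\le n$ and $d\ge0$,

$$U_r(-\beta_r-d)\le Ew_r^+(-\beta_r-d+M)\le\frac{9c}{800}\,e^{-d/\ell}.\tag{3.3.4}$$

**Proof:** The bound on $U_r$ is trivial for $r=0$. Suppose it holds for $r-1$. Since $M\ge0$,
$$R_r(y)\le y+Ew_{r-1}^+(y+Z+M)\le Ew_r(y+M).$$
By Lemma 3.2.2,
$$P_r(y)\le Ew_{r-1}^+(y+sZ+M)\le Ew_r^+(y+M+sZ-g)\le Ew_r^+(y+M).$$
This completes the induction.

Lemma 3.2.1 ii gives $w_r^+(-\beta_r+x)\le8\sqrt n\,x^++n(x-1)^+$. The expectation in 3.3.4 is therefore at most
$$8\sqrt n\,\ell e^{-d/\ell}+n\ell e^{-(d+1)/\ell}\le9\sqrt n\,\ell e^{-d/\ell},$$
and $\sqrt n\,\ell\le c/800$. Q.E.D.

In the next lemma, parts ii and iv carry the construction. They show that the cost of delay falls steeply within the region where X is optimal.

**Lemma 3.3.2:**

i) $R_r(y)<0\le P_r(y)$ for $1\le r\le n$ and $y\le y^*+g$. Hence $U_r=P_r$ there, and $U_r$ is real analytic on $(-\infty,y^*+g)$.

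ii) $U_{n-j}(y^*-d)\le\exp(-d\sqrt n-2j/\eta^2)$ for $d\ge0$ and $0\le j\le n-2$.

iii) $U_n'(y)<\sqrt n/20$ for $y\le y^*$.

iv) $D_n(y^*)\ge h$, where $h>0$ depends only on $\eta$.

v) If $n$ is large enough in terms of $\eta$, then $U_n'(y)\le n^{1/2+2\eta^2}D_n(y)+1$ for all $y\le y^*$.

**Proof of i:** On $\{M\le g\}$, which has probability greater than $1/2$, Lemma 3.2.1 iii gives $w_n(-\beta_n-2g+M)\le-c/20$. By Lemma 3.3.1,
$$R_r(y)\le R_n(-\beta_n-2g)\le-\frac c{40}+\frac{9c}{800}<0.$$
The function $P_r$ is nonnegative. It is analytic because it is the convolution of a Lipschitz function with a normal density.

**Proof of ii:** By 3.3.3, $y^*-d\le-\beta_{n-j}-jg-d$. Apply 3.3.4, using $g/\ell=2/\eta^2$.

**Proof of iii:** By convexity and 3.3.4, $U_n'(y)\le U_n(y^*+g)/g\le9\sqrt n/800$.

**Proof of iv:** Part i gives

$$D_r(y)=ED_{r-1}(y+sZ)\quad\text{for }2\le r\le n,\ y\le y^*+g.\tag{3.3.5}$$

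Let $u\in[-\beta_{n-1}+g/2,\,-\beta_{n-1}+g]$. By 3.3.3, $u\le-\beta_{n-2}$, so $U_{n-2}(u)\le9c/800$. On the other hand,
$$U_{n-1}(u)\ge w_{n-1}(u)\ge\sqrt{n-1}\,g/40\ge c/50.$$
Thus $D_{n-1}\ge c/200$ on this interval.

The interval has length $s/(2\eta)$. By Lemma 3.2.1 i, it lies within $(2/c+4)s/\eta$ of $y^*$. The probability that $y^*+sZ$ falls in it therefore has a positive lower bound depending only on $\eta$. Apply 3.3.5 with $r=n$.

**Proof of v:** Let $y\le y^*$, $2\le r<n$ and $|z|\le20$, so that $|sz|\le g$. The inequality $\phi(v-z)+\phi(v+z)\ge2e^{-z^2/2}\phi(v)$ and 3.3.5 give
$$D_r(y+sz)+D_r(y-sz)\ge2e^{-z^2/2}D_r(y).$$
Using 3.3.5 again,
$$D_{r+1}(y)\ge E[e^{-Z^2/2};|Z|\le20]\,D_r(y)\ge D_r(y)/2.$$
With $j=\lceil\eta^2\log n\rceil$, this and part ii give
$$U_n(y)\le2^jD_n(y)+U_{n-j}(y)\le2n^{\eta^2}D_n(y)+n^{-2}.$$

Next, $U_n'(y)=s^{-1}E[ZU_{n-1}(y+sZ)]$, and $U_{n-1}(y+sz)\le1+nsz$ for $z\ge0$. Splitting at $L=2\sqrt{\log n}$ gives
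$$U_n'(y)\le\frac LsU_n(y)+E[Z/s+nZ^2;Z>L].$$
The last term tends to zero, and $L/s=2\sqrt{n\log n}/(\eta c)$. The last two displays prove v. Q.E.D.

### 3.4. The Length of a Break-even Trial

Let $\tau_I$ be the time 2.3.3 for horizon $n$, information $I<\infty$ and starting point $-b_n(I)$. Put $A(I)=E\tau_I=f_n'(-b_n(I),I)$.

**Lemma 3.4.1:** If $n\ge9$ and $1\le I\le\sqrt n$, then
$$\sqrt I/11\le A(I)\le9\sqrt I\log n.$$

**Proof:** Write $b=b_n(I)$ and $L=2\sqrt{\log n}$. For $t=\lceil I\rceil\le n/2$, the variance of $S_t$ is $1/I-1/(I+t)\ge1/(2I)$. Lemma 2.3.1 i gives $b\sqrt I\ge1/8$.

Every $m_t$ has variance at most $1/I$, so
$$0=f_n(-b,I)\le-b+nI^{-1/2}E(Z-b\sqrt I)^+.$$
Since $nE(Z-L)^+\le n\phi(L)<L$, it follows that $b\sqrt I\le L$.

Now apply Lemma 2.3.1 iii at $y=-b$, using $1/(2I)\le\sigma(I)\le1/I$ and $nE[Z^2;Z>L]\le1$. The result is
$$\sqrt{2/\pi}\,\sqrt I/8\le A(I)\le2+2L^2\sqrt I,$$
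which implies the lemma. Q.E.D.

**Lemma 3.4.2:** For fixed $n$ and $t$, $\Pr(\tau_I=t)$ extends to a real analytic function of $\alpha=1/I$ on $(-1/n,\infty)$. Its value at $\alpha=0$ is the corresponding probability for the unit walk.

**Proof:** Multiplying the walk by $I$ does not change $\tau_I$. The step sizes become
$$\big((1+(u-1)\alpha)(1+u\alpha)\big)^{-1/2},\qquad1\le u\le n.$$
They are positive and analytic for $\alpha>-1/n$, and equal one at $\alpha=0$.

Let $e_t(\alpha)$ be the position at which continuing has value zero after $t$ observations. Then $e_{n-1}=0$. Suppose that $e_{t+1},\dots,e_{n-1}$ are analytic. The value of continuing from $m_t=y$ is
$$y+\sum_{v=t+1}^{n-1}E\big[m_v;\ m_u>e_u(\alpha)\text{ for }t<u\le v\ \big|\ m_t=y\big].$$
In the variables $m_u-e_u(\alpha)$, each term is the integral over a fixed orthant of an affine function times a nonsingular normal density, with analytic parameters. Such an integral is analytic, because the integrand has a Gaussian bound on a complex neighborhood of each parameter value.

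The value of continuing has $y$-derivative at least one. The analytic implicit function theorem therefore shows that $e_t$ is analytic. Finally, starting from $e_0(\alpha)$, the probability $\Pr(\tau_I>t)$ is an orthant integral of the same kind. Q.E.D.

### 3.5. Limits of the Value Functions

Fix $n\ge3$, $k\ge3$, $s>0$, finite informations $I_1,\dots,I_{k-2}$, and real numbers $y,a_1,\dots,a_{k-2}$. Consider problems indexed by $\varepsilon\to0$ in which

i) W has mean $0$ and information $I_W=1/\varepsilon$;

ii) X has mean $-\varepsilon y$ and information $I_X$, where $I_W/I_X\to s$; and

iii) $Y_j$ has mean $-b_n(I_j)+\varepsilon a_j$ and information $I_j$.

**Theorem 3.5.1:** In these problems,
$$\varepsilon^{-1}Q_X^n+ny\to P_n(y),\qquad \varepsilon^{-1}Q_W^n+ny\to R_n(y),$$
$$\varepsilon^{-1}Q_{Y_j}^n+ny\to A(I_j)(a_j+y)+EU_{n-\tau_{I_j}}(y).$$

**Proof:** Regarded as rules based on the innovations, the strategies are the same for all $\varepsilon$. After division by $\varepsilon$, the posterior means of W converge in $L^1$ to a unit walk started at $0$. Those of X converge to a walk with step size $s$ started at $-y$. Thus, uniformly over strategies $\pi$, the expected sum is

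$$\sum_jG_j(\pi)+\varepsilon H(\pi)+o(\varepsilon).\tag{3.5.1}$$

Here $G_j$ is the expected return from $Y_j$ with its mean set to $-b_n(I_j)$. The term $H$ is $\sum_ja_jEN_j$ plus the expected return from the two limiting walks, and is bounded uniformly in $\pi$. Conditioning on the other sources shows that $G_j\le0$.

*Lower bounds.* To start with X or W, ignore the $Y_j$ and use the corresponding best strategy for the two walks. To start with $Y_j$, sample it $\tau_{I_j}$ times and then use the best strategy for the two walks. These strategies make every $G_j$ zero. The two walks have value $U_r(y)-ry$ over $r$ stages, so the stated limits are attained.

*Upper bounds.* Fix the first source, and let $\pi_\varepsilon$ be a best strategy starting with it. The lower bounds and 3.5.1 force $G_j(\pi_\varepsilon)\to0$ for every $j$.

If $Y_j$ is not first, then $N_j\le n-1$. The event $\{N_j\ge1\}$ is determined by the other sources, so
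$$G_j\le f_{n-1}(-b_n(I_j),I_j)\Pr(N_j\ge1).$$
The first factor is negative by Lemma 2.3.1 ii. Hence $\Pr(N_j\ge1)\to0$.

If $Y_j$ is first, let $m_t$ be its walk started at $-b_n(I_j)$, and put $\xi_t=f_{n-t}(m_t,I_j+t)$. Then $\xi_0=\xi_n=0$, and $\tau_{I_j}$ is the first $t\ge1$ with $\xi_t\le0$. By 2.3.1,
$$G_j=E\sum_{t<N_j}(\xi_t-\xi_{t+1}^+)=-E\Big[\sum_{1\le t<N_j}\xi_t^-+\xi_{N_j}^+\Big].$$
When $N_j\ne\tau_{I_j}$, the quantity in brackets is at least $\min_{1\le t<n}|\xi_t|$. This minimum is almost surely positive and does not depend on $\varepsilon$. Hence $\Pr(N_j\ne\tau_{I_j})\to0$.

Let $T=\tau_{I_j}$ if $Y_j$ is first, and $T=0$ if X or W is first. We have shown that $\Pr(N_X+N_W=n-T)\to1$.

Condition on the innovations of all the $Y_j$. Then $T$ is fixed, and the successive choices of X and W form a strategy of random length for the two walks. Shorten or prolong this strategy to exactly $n-T$ stages. By the Cauchy–Schwarz inequality, its unconditional expected return changes by $o(1)$.

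The modified return is at most $E[U_{n-T}(y)-(n-T)y]$. If X or W is first, it is at most $P_n(y)-ny$ or $R_n(y)-ny$, respectively. Also, $EN_j$ tends to $A(I_j)$ if $Y_j$ is first, and to zero otherwise. Substituting in 3.5.1 and using $G_j\le0$ proves the upper bounds. Q.E.D.

### 3.6. Disconnected Sampling Regions

Take $s$ and $y^*$ as in 3.3.2. For $y\le y^*$, define
$$F_I(y)=U_n(y)-EU_{n-\tau_I}(y)-A(I)y.$$
For such $y$, Theorem 3.5.1 and Lemma 3.3.2 i give

$$\frac{Q_X^n-Q_W^n}{\varepsilon}\to P_n(y)-R_n(y)>0,\qquad \frac{Q_X^n-Q_{Y_j}^n}{\varepsilon}\to F_{I_j}(y)-A(I_j)a_j.\tag{3.6.1}$$

An interior minimum of $F_{I_j}$ will allow $Y_j$ to cut a gap in the sampling region of X. Let $K_I$ be the set of minimizers of $F_I$ on $(-\infty,y^*]$.

**Lemma 3.6.1:** There is an $n_0(\eta)\ge9$ such that, for $n\ge n_0(\eta)$ and $1\le I\le\sqrt n$, the set $K_I$ is finite, nonempty and does not contain $y^*$. Every $y\in K_I$ satisfies

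$$U_n'(y)=\sum_{t=1}^n\Pr(\tau_I=t)\big(t+U_{n-t}'(y)\big)\tag{3.6.2}$$

and

$$\sqrt I/11\le U_n'(y)\le n^{3\eta^2}\sqrt I.\tag{3.6.3}$$

**Proof:** Write $A=A(I)\ge1$. Since $0\le U_{n-\tau_I}\le U_{n-1}$,
$$D_n(y)\le F_I(y)+Ay\le U_n(y).$$
Thus $F_I(y)\to\infty$ as $y\to-\infty$, and $K_I$ is nonempty and compact.

Put $d=(\log n)/\sqrt n$. For $y\le y^*$, Lemma 3.3.2 ii gives $U_n(y-d)\le1/n\le Ad$. Therefore

$$F_I(y-d)-F_I(y)\le2Ad-D_n(y).\tag{3.6.4}$$

By Lemma 3.4.1, $2Ad\le18n^{-1/4}\log^2n$, which is less than $h$ for large $n$. Lemma 3.3.2 iv and 3.6.4 then show that $y^*\notin K_I$.

Since $F_I$ is analytic and nonconstant on $(-\infty,y^*)$, the compact set $K_I$ is finite. At its points $F_I'=0$, which is 3.6.2. This equation gives $U_n'(y)\ge A\ge\sqrt I/11$.

Finally, 3.6.4 implies $D_n(y)\le2Ad$ on $K_I$. By Lemma 3.3.2 v and Lemma 3.4.1,
$$U_n'(y)\le18n^{2\eta^2}\sqrt I\log^2n+1\le n^{3\eta^2}\sqrt I$$
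for large $n$. Q.E.D.

**Lemma 3.6.2:** Let $n\ge n_0(\eta)$ and $I_1,\dots,I_{k-2}\in[1,\sqrt n]$. Suppose there are distinct points $y_1,\dots,y_{k-2}$ with $y_j\in K_{I_j}$. Then the $a_j$ of section 3.5 can be chosen so that X has $k-1$ windows for all sufficiently small $\varepsilon$.

**Proof:** Relabel so that the $y_j$ increase. The sets $K_{I_j}$ are finite, so we can choose points $z_0,\dots,z_{k-2}$ outside all of them with
$$z_0<y_1<z_1<\dots<y_{k-2}<z_{k-2}<y^*.$$
Choose $\rho>0$ smaller than every difference $F_{I_j}(z_i)-F_{I_j}(y_j)$, and put
$$a_j=\frac{F_{I_j}(y_j)+\rho}{A(I_j)}.$$

At each $z_i$, all the limits in 3.6.1 are positive. At $y_j$, the limit for $Y_j$ is $-\rho$. For small $\varepsilon$, X is therefore the only optimal source at each mean $-\varepsilon z_i$, and is not optimal at any mean $-\varepsilon y_j$. The other parameters do not depend on $y$, so these are the required windows. Q.E.D.

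**Theorem 3.6.3:** There is an absolute constant $n_0$ with the following property. For every $n\ge n_0$ and every $k\ge3$, there are $k$ independent sources with unit variance and nondegenerate normal priors, one of which has $k-1$ windows. In particular, its sampling region has at least $k-1$ components.

**Proof:** Take $\eta=1/20$ and $n\ge n_0(1/20)$. Fix $y<y^*$. By Lemma 3.4.2, the right side of 3.6.2 is an analytic function of $\alpha=1/I$ on $(-1/n,\infty)$. At $\alpha=0$ it is at least $w_n'(-\beta_n)$, and
$$w_n'(-\beta_n)\ge\sqrt n/20>U_n'(y)$$
by Lemmas 3.2.1 iii and 3.3.2 iii.

Equation 3.6.2 is thus not an identity in $\alpha$, and has only finitely many solutions in $[1/2,1]$. Consequently each $y$ belongs to $K_I$ for only finitely many $I\in[1,2]$.

Every such $K_I$ is nonempty, so their union is infinite. Choose $k-2$ distinct points of the union and apply Lemma 3.6.2. Q.E.D.

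### 3.7. Identical Priors

The priors just constructed are carefully tuned. We now show that optimal play reaches such states from the standard prior. This requires integer informations, so we separate the minimizers by 3.6.3 instead of by analyticity.

**Theorem 3.7.1:** For every $k\ge3$ there is an $N_0(k)$ with the following property. Let $k$ sources have unit variance and independent $N(0,1)$ priors, and let the total number of observations be $N\ge N_0(k)$. Under every optimal strategy, there is positive probability of reaching a stage at which a source X is about to be sampled and there are numbers
$$v_1<v_1'<v_2<\dots<v_{k-2}'<v_{k-1}$$
such that

i) after an observation sufficiently near any $v_j$, X is the only optimal source at the next stage; and

ii) after an observation sufficiently near any $v_j'$, X is not optimal at the next stage.

**Proof:** Take $\eta=1/(20k)$ and $I_j=\lceil n^{j/(2k)}\rceil$ for $1\le j\le k-2$. For large $n$, these are integers in $[2,\sqrt n]$, and
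$$\sqrt{I_{j+1}/I_j}\ge n^{1/(4k)}/\sqrt2>11n^{3\eta^2}\qquad(1\le j<k-2).$$
By 3.6.3, the sets $K_{I_j}$ are then disjoint. Fix such an $n\ge n_0(\eta)$, which also fixes $s$.

For large $N$, choose integers $I_W,I_X\ge2$ such that
$$(I_W-1)+(I_X-1)+\sum_j(I_j-1)=N-n$$
and $I_W/I_X\to s$ as $N\to\infty$. Lemma 3.6.2 gives means for W and the $Y_j$ at which X has $k-1$ windows at horizon $n$, provided $N$ is large enough.

Fix such an $N$. The windows persist when these means vary in small open *target intervals*. After a common translation of all the means, we may assume that the target intervals lie below $-kN$.

Now run an optimal strategy from the standard priors. All informations are at least one. By 2.2.4, a source is not optimal when its posterior mean is more than $kN$ below the largest. Name the sources $Y_1,\dots,Y_{k-2},W,X$ in the order in which they are first sampled.

Suppose that every source sampled so far has its prescribed information and has its mean in its target interval. An unsampled source has mean zero, so the strategy must next choose an unsampled source. Let $I$ be the information prescribed for it.

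With positive conditional probability, its posterior mean exceeds $kN$ after each of its first $I-2$ observations. It is then sampled $I-1$ times in succession. If it is not X, the last of these observations has positive conditional probability of placing its mean in its target interval.

By induction, the strategy has positive probability of reaching observation number $I_X-1$ on X with all the other sources in their prescribed states. After that observation, $n$ stages remain and X has information $I_X$. Its posterior mean is a strictly increasing affine function of the observation. The $k-1$ windows give i and ii. Q.E.D.

Call a strategy *monotone* if, whenever it stays with a source after some observation, it would also stay after any larger observation following the same history. This class contains every index rule whose index increases strictly with the posterior mean, whatever its dependence on the information and on the time remaining.

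**Corollary 3.7.2:** For $k\ge3$ sources with unit variance and independent $N(0,1)$ priors, and for $N\ge N_0(k)$, no monotone strategy is optimal.

**Proof:** On a set of histories of positive probability, an optimal strategy stays after almost every observation near $v_1$, and leaves after almost every observation near $v_1'>v_1$. Q.E.D.
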